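# Convergence region of the projective Newton method

Claude

*Autonomous unpublished manuscript*

## Motivation

The step length of a path-following method is limited by the region in which its Newton corrector is known to converge. For self-concordant functions this region is described by the Newton decrement $\rho$. The classical estimate gives convergence for $\rho<0.38$ [10], and it has been sharpened by optimal control techniques in [6]. For $\rho\ge 1$ even the feasibility of the step cannot be guaranteed.

The barriers of conic programming belong to the smaller class of projectively self-concordant functions [5]. In [8] it is proposed to solve the system $f'(x)=c$ on this class with the local model $-\frac12\log Q$, where $Q$ is quadratic, in place of the Taylor polynomial. We call this scheme the *projective Newton method*. Problem 0.2 of [8] asks for its explicit form and for convergence conditions, in the expectation of a larger region and of faster algorithms. The closest earlier work is [5, Section 8], where a Newton-like step on this class is analysed and used in a short-step method. We shall study the following question.

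*For which data $(f'(x),f''(x),c)$ does the projective Newton method converge, what is its exact worst-case performance in one step, and how much does it gain over the affine theory?*

We shall express the step in closed form and attach to it a computable *projective decrement* $\delta$. Our main results concern barriers which are restrictions of logarithmically homogeneous barriers with parameter $\nu>2$. This covers conic programs and all projectively self-concordant barriers on bounded domains.

- We find the exact worst case of one step as an elementary function of $\delta$ and $\nu$, valid in every dimension (Theorem 0.6). It implies quadratic convergence for $\delta\le0.728$, and the threshold tends to 1 as $\nu\to2$.
- For the barriers of hyperbolic polynomials of degree $\nu$, which include those of linear, second-order cone and semi-definite programming, we determine the convergence region itself. The method converges for all such barriers with the given derivatives if and only if $\delta<1$ (Theorem 0.10).
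- These regions contain data with arbitrarily large $\rho$. On bounded domains they yield a path-following method which needs at most $1.53\sqrt\nu$ steps per unit of the logarithm of the path parameter, and whose step count is also bounded by the projective length of the central path (Theorem 0.12). On a family of linear programs it is faster by a factor of order $\sqrt\nu$ than every primal or dual method whose steps have local norm at most $\frac12$ (Corollary 0.13).

For general barriers the exact radius of convergence of the whole sequence remains open. We locate it between our threshold and 1.

The proof of Theorem 0.6 does not follow the segment between two iterates, as the control approach does. It follows descent curves of the function which Nesterov and Todd minimize to obtain scaling points [11], which is essentially the Fitzpatrick function [1] of the gradient. The view of scaling points as nearest points on the graph of the gradient, and the use of the reach of this graph, are due to Hildebrand [4].

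## The projective Newton step

**Definition 0.1** ([5]). A $C^3$ function $f$ on a convex domain $D\subset\mathbb R^n$ is a *projectively self-concordant barrier* with parameter $\gamma$ if it tends to $+\infty$ at $\partial D$, the form $G=f''-f'\otimes f'$ is positive definite, and

$$|f'''[h,h,h]-6f''[h,h]f'[h]+4(f'[h])^3|\le 2\gamma\,(G[h,h])^{3/2}$$

at all points and for all $h$.

We assume $\gamma>0$ and define $\kappa>1$ and $\nu>2$ by

$$\gamma=\kappa-\kappa^{-1},\qquad \nu=1+\kappa^2 .$$

Fix $x\in D$ and put $g=f'(x)$. We denote by $\|\cdot\|$ and $\|\cdot\|_*$ the norms defined by $G$ and $G^{-1}$ at $x$. The model of [8] is

$$q(x+h)=f(x)-\tfrac12\log\big((1-\langle g,h\rangle)^2-\|h\|^2\big),\qquad 1-\langle g,h\rangle>\|h\|,$$

and the next iterate $x_+$ solves $q'(x_+)=c$. Set

$$A=c^TG^{-1}c,\qquad B=c^TG^{-1}g,\qquad C=g^TG^{-1}g .$$

**Lemma 0.2.** *The point $x_+$ exists if and only if $C<1$, or $B>0$ and $B^2>A(C-1)$. It is then unique and given by*

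$$x_+=x+\frac{G^{-1}(c-\sigma g)}{N},\qquad N=\frac{1-C}2+\sqrt{\frac{(1-C)^2}4+B^2+A(1-C)},\qquad \sigma=\frac{N+A}{N+B}. \tag{1}$$

*Proof.* Substitute $h=z/(1+\langle g,z\rangle)$, where $\|z\|<1$ and $1+\langle g,z\rangle>0$. The equation $q'(x+h)=c$ becomes

$$c=\sigma(g+Gz),\qquad \sigma=\frac{1+\langle g,z\rangle}{1-\|z\|^2}. \tag{2}$$

Consider the interval $I=\{\sigma\mid\sigma>\|c-\sigma g\|_*\}$ and the polynomial

$$N(\sigma)=\sigma^2-\|c-\sigma g\|_*^2=(1-C)\sigma^2+2B\sigma-A .$$

If $\sigma>0$ and $z$ is defined by the first equation in (2), then $N=\sigma^2(1-\|z\|^2)$ and $N'=2\sigma(1+\langle g,z\rangle)$. Hence the solutions correspond to the points $\sigma\in I$ with $N'=2N$. These are the maximizers of the concave function $\log N(\sigma)-2\sigma$, which is analytic and tends to $-\infty$ at both ends of $I$. There is exactly one if $I\neq\emptyset$. This happens if and only if $\inf_{t>0}\|tc-g\|_*<1$, which is the stated condition.

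We have identically $(N'/2)^2-(1-C)N=B^2+A(1-C)$. At the maximizer this is a quadratic equation for $N$ with at most one positive root, which gives $N$. The identity $N=\sigma N'/2+B\sigma-A$ gives $\sigma$. Finally $h=\sigma z/N$. □

The step thus costs one factorization and two solves. We define

$$r=\|z\|=\sqrt{1-N/\sigma^2},\qquad \delta=\frac{\gamma r}{1-r^2},\qquad \varepsilon=\|f'(x)-c\|_* ,$$

and call $\delta$ the *projective decrement*. If the step does not exist, we put $\delta=+\infty$. The conditions $\delta<1$ and $r<1/\kappa$ are equivalent. Quantities at $x_+$ will carry the subscript $+$.

**Lemma 0.3.** *If $\varepsilon<1$, then the step exists and $r\le\varepsilon$. For $c=0$ the step exists only if $\varepsilon<1$, and then $r=\varepsilon$.*

*Proof.* We have $1\in I$ and $N(1)=1-\varepsilon^2$. Since $\sigma$ maximizes $\log N-2\sigma$,

$$\sigma^2(1-r^2)\ge(1-\varepsilon^2)e^{2(\sigma-1)}\ge(1-\varepsilon^2)\sigma^2 .$$

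For $c=0$ we have $A=B=0$ and $C=\varepsilon^2$, and the claim follows from Lemma 0.2. □

Let us compare $\delta$ with the ordinary decrement $\rho$ of the self-concordant function $\nu(f-\langle c,\cdot\rangle)$.

**Lemma 0.4.** *If $\rho\le1/\sqrt2$, then $\delta\le\rho$. On the other hand, $\rho$ is unbounded on the data $(g,G,c)$ with any given value $0<\delta<\infty$.*

*Proof.* With $h=(f'')^{-1}(c-g)$ we have $c=(1+\langle g,h\rangle)g+Gh$ and $\langle g,h\rangle^2+\|h\|^2=\rho^2/\nu<\frac12$. Hence $1+\langle g,h\rangle\in I$, and the step exists.

Let $r>0$ and $a=\langle g,z\rangle$. By (2) and $\sqrt{r^2+a^2}\le r+\frac{a^2}{2r}$,

$$\frac{\rho}{\sqrt\nu}\ge\frac{\langle c-g,z\rangle}{\sqrt{r^2+a^2}}\ge\frac{r(a^2+2ar^2+r^2)}{(1-r^2)(r^2+a^2/2)}\ge\frac r{1+r^2}=\frac{\delta}{\sqrt{\gamma^2+4\delta^2}} .$$

The third inequality amounts to $\frac12(1+3r^2)a^2+2r^2(1+r^2)a+2r^4\ge0$, and this polynomial in $a$ has discriminant $4r^6(r^2-1)<0$. We obtain $\delta^2(\nu-4\rho^2)\le\gamma^2\rho^2$, where $\nu-4\rho^2\ge\nu-2\ge\gamma^2$.

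For the second claim fix $r$, put $z=rG^{-1}g/\sqrt C$, and define $c$ by (2). Then $c=\tau g$ with $\tau\ge1+r\sqrt C$. Thus $\rho=(\tau-1)\sqrt{\nu C/(1+C)}$ tends to infinity with $C$. □

## Quadratic convergence region for conic barriers

We call $f$ *conic* if $f(x)=\nu^{-1}F(1,x)$, where $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier on a regular cone $K\subset\mathbb R^{n+1}$ and $D=\{x\mid(1,x)\in\operatorname{int}K\}$. By [5, Theorem 1.5] every conic barrier satisfies Definition 0.1, and the converse holds if $D$ is bounded.

Put $\varphi=F/\nu$ and $S=-\varphi'$. At $y\in\operatorname{int}K$ we use the scalar product $\langle u,v\rangle_y=\varphi''(y)[u,v]$, with norm $|\cdot|_y$ and dual norm $|\cdot|_y^*$. Let $T=\frac12\varphi'''(y)$, and let $T(u,v)$ be the vector representing $T[u,v,\cdot]$. We need four facts.

(a) By homogeneity, $|y|_y=1$, $S(y)=\langle y,\cdot\rangle_y$ and $T(y,u)=-u$.

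(b) The trilinear form $T$ has norm at most $\sqrt\nu$, and its restriction to $y^\perp$ has norm at most $\gamma$. Indeed, the norm of a symmetric form is attained on the diagonal [10, Appendix 1], so the first bound is the self-concordance of $F$. Evaluating it on $\kappa u-y$ for a unit vector $u\perp y$ gives $\kappa^3T[u,u,u]+3\kappa^2+1\le\nu^2$, which is the second bound.

(c) If $u\perp y$ and $|u|_y<1/\kappa$, then $y+u\in\operatorname{int}K$ and $\langle y+u,\cdot\rangle_y\in\operatorname{int}K^*$. Indeed, $(y+u)/(1+|u|_y^2)$ is at distance less than $1/\sqrt\nu$ from $y$, and the Dikin ellipsoids of $F$ and of its conjugate barrier lie in the respective cones [10].

(d) A curve of finite length stays in a compact subset of $\operatorname{int}K$. Indeed, $\varphi$ is 1-Lipschitz, and for $s\in\operatorname{int}K^*$ the function $\log\langle s,\cdot\rangle$ is $\sqrt\nu$-Lipschitz by the Dikin inclusion.

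Let us lift the step to the cone. Put $y_0=(1,x)$ and $\hat h=(0,h)+\langle g,h\rangle y_0$. The map $h\mapsto\hat h$ is an isometry from $(\mathbb R^n,G)$ onto $y_0^\perp$, and the cubic expression in Definition 0.1 equals $2T[\hat h,\hat h,\hat h]$. Set

$$y=y_0+\hat z=(1+\langle g,z\rangle)(1,x_+),\qquad s=\langle y_0-\hat z,\cdot\rangle_{y_0}. \tag{3}$$

Then $\langle s,y\rangle=1-r^2$ and $\langle s,(0,h)\rangle=-\langle g+Gz,h\rangle$. Hence (2) gives

$$\sigma\langle s,(1,x')\rangle=1-\langle c,x'-x_+\rangle\qquad\text{for all }x'. \tag{4}$$

If $\delta<1$, then $x_+\in D$ and $s\in\operatorname{int}K^*$ by (c), and (4) yields

$$\varepsilon_+=\Big|\frac{s}{\langle s,y\rangle}-S(y)\Big|_y^* . \tag{5}$$

The right-hand side does not change if $y$ or $s$ is rescaled.

**Lemma 0.5.** *Let $(g,G,c)$ be any data at $x$ with $1\le\delta<\infty$. Then there is a conic barrier with parameter $\nu$ and these derivatives at $x$ for which $x_+\notin D$.*

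*Proof.* On $\mathbb R\times\mathbb R\times\mathbb R^{n-1}$ consider

$$F=-\log\ell-(\nu-1)\log y_2,\qquad \ell=y_1-|y_3|^2/y_2 . \tag{6}$$

Along a line put $p=-\ell'/\ell$, $b^2=-\ell''/\ell$ and $\xi=-y_2'/y_2$. Since $\ell'''=3\xi\ell''$, we get

$$F''=p^2+b^2+\kappa^2\xi^2,\qquad F'''=2p^3+3(p+\xi)b^2+2\kappa^2\xi^3 .$$

Let $M$ be the symmetric $2\times2$ matrix with diagonal $(|p|,\kappa|\xi|)$ and off-diagonal entry $b/\sqrt2$. Then $F''=\operatorname{tr}M^2$ and $|F'''|\le2\operatorname{tr}M^3$, so $F$ is self-concordant.

The data define a scalar product on $\mathbb R^{n+1}$ in which $y_0$ is a unit vector and $h\mapsto\hat h$ is an isometry onto $y_0^\perp$. Choose a linear isometry $L$ to the scalar product of (6) at $(1,1,0)$, such that $Ly_0=(1,1,0)$ and $L\hat z=r(-\kappa,1/\kappa,0)$. The barrier defined by $F\circ L$ has the prescribed derivatives. The first coordinate of $Ly$ is $1-\kappa r\le0$. □

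The condition $\delta<1$ is therefore necessary for any guarantee. Under this condition we have the following exact bound.

**Theorem 0.6.** *Let $f$ be a conic barrier in any dimension, and let $\delta<1$. Then $x_+\in D$ and*

$$\varepsilon_+\le\Phi(r):=\delta r+\frac{2\gamma}{\gamma^2+4}\Big(\big(1-\sqrt{1-\delta^2}\big)^2+\delta^2r^2\Big). \tag{7}$$

*If $\Phi(r)<1$, then the next step exists and $r_+\le\Phi(r)$. For no $\gamma>0$ and $r\in(0,1/\kappa)$ can these bounds be lowered, even for $c=0$ and a bounded interval $D$.*

To prepare the proof, let $y\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$ be any pair with $\langle s,y\rangle=1$. Define

$$\psi(w)=\tfrac12\big(\langle S(w),y\rangle+\langle s,w\rangle\big),\qquad \cos\alpha=\inf_{w\in\operatorname{int}K}\psi(w),\qquad \alpha\in[0,\tfrac\pi2].$$

The angle exists because $\psi>0$ and $\psi(y)=1$. At a base point $w$ introduce the vectors

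$$u=\tfrac12\big(y+\varphi''(w)^{-1}s\big),\qquad m=\tfrac12\big(y-\varphi''(w)^{-1}s\big).$$

Products and norms of vectors are now taken at $w$. We have $\psi=\langle u,w\rangle$ and $|u|^2-|m|^2=1$.

Along a curve of base points put $\nabla h=\dot h+T(\dot w,h)$. This derivative satisfies $\frac{d}{dt}\langle h,k\rangle=\langle\nabla h,k\rangle+\langle h,\nabla k\rangle$. Direct differentiation and (a) give

$$\nabla w=0,\qquad \nabla u=T(\dot w,m),\qquad \nabla m=T(\dot w,u),\qquad \dot\psi=-\langle\dot w,m\rangle . \tag{8}$$

**Lemma 0.7.** *At every base point $w$ and for every $\mu>0$,*

$$|u-\mu w|-\sqrt\nu\,\psi(w)\le\sqrt{1-2\mu\cos\alpha+\mu^2}-\sqrt\nu\cos\alpha .$$

*Proof.* Follow the $C^1$ vector field $\dot w=m$. Then $\dot\psi=-|m|^2$, so $\int|m|^2dt$ is bounded. The trajectory has finite length on finite time intervals, and by (d) it exists for all $t\ge0$.

By (8) and (b) we have $|\nabla(u-\mu w)|\le\sqrt\nu|m|^2$. Hence the left-hand side does not decrease along the trajectory. Choose times tending to infinity at which $|m|\to0$. Along them the left-hand side tends to $\sqrt{1-2\mu\psi_\infty+\mu^2}-\sqrt\nu\,\psi_\infty$, where $\psi_\infty=\lim\psi\ge\cos\alpha$. This expression is decreasing in $\psi_\infty$. □

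The next lemma shows that certain nearly stationary points of $\psi$ are nearly global minimizers. Write $u=aw+v$ with $v\perp w$, so that $a=\psi(w)$, and put $b=|v|$.

**Lemma 0.8.** *If $a-\kappa b\ge\sqrt\nu\,|m|$ at some base point, then $\cos\alpha\ge a-|m|/\sqrt\nu$.*

*Proof.* Let $y'\in\operatorname{int}K$, and let $u',m'$ be the vectors of the pair $(y',S(y'))$ at the same base point $w$. The angle of this pair is zero, because $\langle S(w')-S(y'),w'-y'\rangle\le0$ for all $w'$. Lemma 0.7 with $\mu=1$ gives

$$|u'-w|\le\sqrt\nu\,P,\qquad P=\langle u'-w,w\rangle .$$

Thus $P\ge0$, and the component of $u'$ orthogonal to $w$ has length at most $\kappa P$. Moreover,

$$|m'|^2=|u'|^2-1\le2P+\nu P^2\le(\sqrt\nu P+1/\sqrt\nu)^2 .$$

It follows that

$$\psi(y')=\langle u,u'\rangle-\langle m,m'\rangle\ge a+P\big(a-\kappa b-\sqrt\nu|m|\big)-|m|/\sqrt\nu .$$

Taking the infimum over $y'$ proves the claim. □

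*Proof of Theorem 0.6.* Divide both $y$ and $s$ in (3) by $\sqrt{1-r^2}$, and let $\alpha$ be the angle of this pair. We shall bound $\alpha$ in terms of $r$, and then $\varepsilon_+$ in terms of $\alpha$.

Let $\tan\alpha_0=1/\kappa$. On $[0,\alpha_0]$ the function $\chi(\beta)=\sin2\beta+\gamma\cos^2\beta$ increases strictly from $\gamma$ to $\kappa$. Since $r<1/\kappa$, there is a unique $\beta\in[0,\alpha_0)$ with $\chi(\beta)=\gamma/(1-r^2)$, or equivalently

$$\sin2\beta-\gamma\sin^2\beta=\delta r . \tag{9}$$

*The inequality $\alpha\le\beta$.* At $w=y_0$ we have $a^2=1/(1-r^2)$, $b=0$ and $m\perp w$. From this point follow the field

$$\dot w=m-\frac{\langle m,u\rangle}{a}\,w .$$

By (8), $\frac d{dt}\langle m,w\rangle=-\langle\dot w,u\rangle=0$, so $m$ stays orthogonal to $w$. Let $T(m,m)^\perp$ be the component of $T(m,m)$ orthogonal to $w$. Then (8) gives

$$\dot a=-|m|^2,\qquad \nabla(av)=a\,T(m,m)^\perp+\langle m,v\rangle m-|m|^2v .$$

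The sum of the last two terms has a nonpositive product with $v$, and it vanishes if $v=0$. By (b) the right derivative of $ab$ is therefore at most $\gamma a|m|^2$. Hence $2ab+\gamma a^2$ does not increase. Since $a^2+b^2=1+|m|^2\ge1$, we obtain

$$\chi\Big(\arctan\frac ba\Big)=\frac{2ab+\gamma a^2}{a^2+b^2}\le\frac\gamma{1-r^2}=\chi(\beta).$$

By continuity $\arctan(b/a)$ stays in $[0,\beta]$. Consequently

$$a\ge\cos\beta,\qquad a-\kappa b\ge\cos\beta-\kappa\sin\beta>0,\qquad |\dot w|\le|m|/\cos\beta .$$

As in Lemma 0.7, the trajectory exists for all times, and $|m|\to0$ along a sequence of times. Lemma 0.8 now yields $\cos\alpha\ge\cos\beta$.

*The bound on $\varepsilon_+$.* By (c), (5) and $s\in\operatorname{int}K^*$ we have $\varepsilon_+<\kappa$. Put $\mu=\sqrt{1-\varepsilon_+/\kappa}$ and take the base point $w=y/\mu$. The vector $2(u-\mu w)=\varphi''(w)^{-1}s-y$ has the component $\mu^{-1}-\mu=\varepsilon_+/(\kappa\mu)$ along $w$, and an orthogonal component of length $\varepsilon_+/\mu$. Hence $|u-\mu w|=\sqrt\nu(\psi(w)-\mu)$, and Lemma 0.7 becomes

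$$\sqrt\nu\,(\cos\alpha-\mu)\le\sqrt{(\cos\alpha-\mu)^2+\sin^2\alpha}.$$

It follows that

$$\sqrt{1-\varepsilon_+/\kappa}\ \ge\ \cos\alpha-\kappa^{-1}\sin\alpha\ \ge\ \cos\beta-\kappa^{-1}\sin\beta\ >0 . \tag{10}$$

Squaring and using (9), we get

$$\varepsilon_+\le\sin2\beta+\gamma\sin^2\beta=\delta r+2\gamma\sin^2\beta .$$

By (9), $X=\sin^2\beta$ is the smaller root of $4X(1-X)=(\delta r+\gamma X)^2$. With $\gamma r=\delta(1-r^2)$ this root is

$$X=\frac{2-\gamma\delta r-2\sqrt{1-\delta^2}}{\gamma^2+4}=\frac{(1-\sqrt{1-\delta^2})^2+\delta^2r^2}{\gamma^2+4}.$$

This proves (7). The bound on $r_+$ follows from Lemma 0.3.

*Sharpness.* On the planar cone $|\eta|<\kappa\xi$ consider the $C^2$ function

$$\varphi(\xi,\eta)=-\frac1\nu\log(\xi+\kappa|\eta|)-\frac{\kappa^2}\nu\log\Big(\xi-\frac{|\eta|}\kappa\Big).$$

Let both the vector $y$ and the functional $s$ be $(\cos\beta,\sin\beta)$. Let $f$ be the restriction of $\varphi$ to the bounded interval $\langle s,\cdot\rangle=1$, and let $c=0$. For $\eta\ne0$ the cubic inequality of Definition 0.1 holds with equality.

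On the side $\eta<0$ use the coordinates $(\xi-\kappa\eta,\ \xi+\eta/\kappa)$. In them the pairing is diagonal with weights $(1/\nu,\kappa^2/\nu)$. By (9), both $y$ and $s$ are proportional to $(\sqrt{1-\kappa^2r^2},\sqrt{1-r^2/\kappa^2})$. Take

$$y_0=\Big(\sqrt{\tfrac{1+\kappa r}{1-\kappa r}},\ \sqrt{\tfrac{\kappa-r}{\kappa+r}}\Big),$$

which lies on this side, and let $\hat z$ be the componentwise product of $y_0$ and $(-\kappa r,r/\kappa)$. Then $\hat z\perp y_0$, $|\hat z|_{y_0}=r$, and (3) holds up to positive factors. Hence the step from the ray of $y_0$ has the value $r$ and leads to $y$.

The point $y$ lies on the side $\eta>0$. In the coordinates $(\xi+\kappa\eta,\ \xi-\eta/\kappa)$, formula (5) shows that the componentwise product of $y$ and $s$ is $(1+\kappa\varepsilon_+,1-\varepsilon_+/\kappa)$. Thus (10) holds with equality, and $\varepsilon_+=\Phi(r)$.

To obtain a $C^3$ barrier, perform the construction with $\gamma'<\gamma$ and mollify $f$ near $\eta=0$, using a fixed cut-off which vanishes near both iterates. The first two derivatives converge uniformly, and the third derivative differs by $o(1)$ from an average of nearby values of $f'''$. A sufficiently fine mollification therefore has parameter $\gamma$. Letting $\gamma'\to\gamma$ and using Lemma 0.3 completes the proof. □

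Let $\zeta\approx0.7282$ be the root of $4-\zeta^2-4\sqrt{1-\zeta^2}=\zeta$ in $(0,1)$. It is the threshold found in [8] for the ordinary Newton method in dimension one.

**Corollary 0.9.** *The equation $\Phi(r)=r$ has a unique root in $(0,1/\kappa)$. Let $\delta^*(\gamma)$ be the corresponding decrement. For every conic barrier, iteration (1) converges quadratically to the solution of $f'(x)=c$ whenever $\delta_0<\delta^*(\gamma)$. Moreover,*

$$\zeta<\delta^*(\gamma)<1,\qquad \lim_{\gamma\to0}\delta^*(\gamma)=1,\qquad \lim_{\gamma\to\infty}\delta^*(\gamma)=\zeta .$$

*Proof.* By (7), $\Phi(r)/r$ increases strictly from 0 to $3-4/\nu>1$, which gives the root. Below it $r_k\to0$, and eventually $\varepsilon_{k+1}\le\Phi(\varepsilon_k)=O(\varepsilon_k^2)$. The ordinary decrement is at most $\sqrt\nu\,\varepsilon_k$. Hence the solution exists and the iterates converge to it [9, Section 4.1].

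With $\omega=\sqrt{1-\delta^2}$ and $\gamma r=\delta(1-r^2)$, formula (7) can be written as

$$\frac{\Phi(r)}r=\delta+\frac{2(1-\omega)^2}{\delta}\cdot\frac{\gamma^2+2(1+\omega)(1-r^2)}{\gamma^2+4}<\frac{4-\delta^2-4\omega}{\delta}. \tag{11}$$

Here we used that the second fraction in the product is less than 1. This gives $\delta^*>\zeta$. For fixed $\delta$ the same fraction tends to 0 as $\gamma\to0$ and to 1 as $\gamma\to\infty$, which gives the limits. □

A weaker condition covers every barrier in Definition 0.1, conic or not. Let $\bar\rho=\sqrt\nu\,r\le\frac13$. Then $x_+\in D$ by [5, Lemma 3.4], and $F$ is self-concordant on the open cone over $D$ by [5, Theorem 1.5]. The passage from $y_0$ to $y$ in (3) is the ordinary Newton step for $F+\nu\langle s,\cdot\rangle$, with decrement $\bar\rho$. The classical bound $\bar\rho^2/(1-\bar\rho)^2$ on the next decrement uses only the segment between these points [10, Theorem 2.2.1]. It gives

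$$\varepsilon_+\le\frac{\bar\rho\, r}{(1-\bar\rho)^2(1-r^2)}\le0.8\,r ,$$

and the iteration again converges quadratically.

## Quadratic convergence region for hyperbolic barriers

A homogeneous polynomial $p$ is *hyperbolic* with respect to $y_0$ if $p(y_0)>0$ and $t\mapsto p(y+ty_0)$ has only real roots for every $y$. It is then hyperbolic with respect to every point of the component of $y_0$ in $\{p\ne0\}$. This component is a convex cone. If its closure is regular, then $-\log p$ is a logarithmically homogeneous self-concordant barrier on it, with parameter $\nu=\deg p$ [2]. We call the corresponding conic barriers *hyperbolic*.

For these barriers the second term in (7) disappears. The result is a projective counterpart of the bound $\rho_+\le\rho^2$ known in linear programming [15].

**Theorem 0.10.** *Let $\nu\ge3$ be an integer, and let the data $(g,G,c)$ at $x$ be given. Iteration (1) converges from $x$ to the solution of $f'=c$ for every hyperbolic barrier of degree $\nu$ with these derivatives if and only if $\delta<1$. In this case*

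$$r_+\le\varepsilon_+\le\delta r,\qquad \delta_+\le\delta^2 .$$

*Proof.* Barrier (6) belongs to the hyperbolic polynomial $(y_1y_2-|y_3|^2)y_2^{\nu-2}$. Necessity thus follows from Lemma 0.5.

Let $\delta<1$, let $y,s$ be given by (3), and let $v\in\mathbb R^{n+1}$. A ternary form of degree $\nu$ which is hyperbolic with respect to $(1,0,0)$ and equals 1 there can be written as $\det(t_0I+t_1Z+t_2V)$ with real symmetric $\nu\times\nu$ matrices $Z,V$ [3, 7]. We apply this to $p(t_0y_0+t_1\hat z+t_2v)/p(y_0)$.

Write $\operatorname{Tr}=\nu^{-1}\operatorname{tr}$. Then $\operatorname{Tr}Z=0$, $\operatorname{Tr}Z^2=r^2$ and $I+Z\succ0$. With $W=(I+Z)^{-1/2}V(I+Z)^{-1/2}$ we have

$$|v|_y^2=\operatorname{Tr}W^2,\qquad \langle S(y),v\rangle=\operatorname{Tr}W,\qquad \langle s,v\rangle=\operatorname{Tr}\big((I-Z^2)W\big).$$

Put $E=Z^2-r^2I$. Then

$$\Big\langle S(y)-\frac s{1-r^2},v\Big\rangle=\frac{\operatorname{Tr}(EW)}{1-r^2}\le\frac{\sqrt{\operatorname{Tr}E^2}}{1-r^2}\,|v|_y .$$

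The matrices $Z$ and $E$ commute and are traceless. We may thus apply (b) to their vectors of eigenvalues, for the standard barrier of $\mathbb R^\nu_+$ at the all-ones vector. This gives

$$\operatorname{Tr}E^2=\operatorname{Tr}(Z^2E)\le\gamma r^2\sqrt{\operatorname{Tr}E^2}.$$

By (5), $\varepsilon_+\le\gamma r^2/(1-r^2)=\delta r$. Lemma 0.3 yields $r_+\le\delta r$ and hence $\delta_+\le\delta^2$. Convergence follows as in Corollary 0.9. □

For large $\nu$, nearly the same region is valid for barriers with *negative curvature* [13]. These are the barriers for which $\langle S(\cdot),u\rangle$ is convex for every $u\in K$.

**Lemma 0.11.** *For a conic barrier with negative curvature, iteration (1) converges quadratically if $\delta_0<\frac{\nu-2}{\nu-1}$.*

*Proof.* The functional $s$ in (3) is the linearization of $S$ at $y_0$, evaluated at $y$. Hence $S(y)-s\in K^*$, and $\langle S(y)-s,y\rangle=r^2$. By (c) we get $|\langle s,v\rangle|\le\kappa r^2$ for all unit vectors $v\perp y$. Therefore

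$$\varepsilon_+\le\frac{\kappa r^2}{1-r^2}=\frac{\nu-1}{\nu-2}\,\delta r ,$$

and we conclude as before. □

Theorem 0.10 does not extend to all conic barriers. For $\nu=3$ we have $\Phi(r)\to\frac5{3\sqrt2}>1$ as $\delta\to1$, so in the extremal example of Theorem 0.6 the second step does not exist. The number $\delta^*(\gamma)$ is the exact threshold for the decrease of the decrement in one step, but we do not claim that it is exact for convergence.

**Problem 0.1.** *Find the exact convergence radius in $[\delta^*(\gamma),1]$ for the class of all conic barriers.*

## Step length along the central path

Let $D$ be bounded, let $c\ne0$, and consider the maximization of $\langle c,x\rangle$ over $D$. The central path is defined by $f'(x(\tau))=\tau c$. Put

$$\theta(\tau)=f'^T(f'')^{-1}f'\big|_{x(\tau)}\in(0,1).$$

Since $\tau\,dx/d\tau=(f'')^{-1}f'$, the path has the length element $\sqrt\theta\,d\tau/\tau$ in the metric $f''$, which governs the affine short-step methods [12]. In the metric $G$ its length element is $\sqrt{\theta(1-\theta)}\,d\tau/\tau$.

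Set $R=\frac1{2\sqrt\nu}$ and $R'=0.572R$. Suppose that $\tau_k>0$ and

$$\|f'(x_k)-\tau_kc\|_*\le R' . \tag{12}$$

With $g$ and $G$ taken at $x_k$, let $t$ be the larger root of $\|tc-g\|_*=R$, and put

$$z=G^{-1}(tc-g),\qquad x_{k+1}=x_k+\frac z{1+\langle g,z\rangle},\qquad \tau_{k+1}=t\,\frac{1+\langle g,z\rangle}{1-R^2}. \tag{13}$$

**Theorem 0.12.** *Let $f$ be a projectively self-concordant barrier on a bounded domain, and let (12) hold for $k=0$. Then for all $k\ge1$ the point $x_k$ lies in $D$, satisfies (12), and is within $1/\tau_k$ of the optimal value. Moreover,*

$$k\le1.53\sqrt\nu\,\log\frac{\tau_k}{\tau_0}\qquad\text{and}\qquad k\le10\sqrt\nu\int_{\tau_0/2}^{2\tau_k}\sqrt{\theta(1-\theta)}\,\frac{d\tau}\tau .$$

*Proof.* By (12), $t=(1+\mu)\tau_k$ with $\mu>0$, and $\pi=\langle\tau_kc-g,z\rangle\le RR'$. From $\mu\tau_k\langle c,z\rangle=R^2-\pi$ we get

$$1+\langle g,z\rangle=1-\pi+\frac{R^2-\pi}\mu>0 .$$

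By (2), formula (13) is the projective step for the right-hand side $\tau_{k+1}c$, with $r=R$. Since $\gamma^2\le\nu-2$, its decrement is at most $\frac12$, and (11) gives $\Phi(R)<R'$. Theorem 0.6 thus propagates (12). The bound on the objective follows from (4) and $s\in K^*$.

By the Cauchy–Schwarz inequality,

$$\frac{\tau_{k+1}}{\tau_k}\ge\frac{(\sqrt{1-\pi}+\sqrt{R^2-\pi})^2}{1-R^2}=\frac{1+d}{1-d}\ge e^{2d},\qquad d=\sqrt{\frac{R^2-\pi}{1-\pi}}\ge\sqrt{R(R-R')} .$$

Hence $\log(\tau_{k+1}/\tau_k)\ge\sqrt{0.428/\nu}$, which proves the first estimate.

For the second, define functionals $s_\lambda$ by $\langle s_\lambda,(1,x)\rangle=\lambda-\langle c,x\rangle$. A point $x$ is central if and only if $S(1,x)$ is a positive multiple of some $s_\lambda$. On the path $\lambda=\langle c,x(\tau)\rangle+1/\tau$, and $d\lambda/d\tau=(\theta-1)/\tau^2<0$.

Put $y_k=(1,x_k)$ and $\lambda_k=\langle c,x_k\rangle+1/\tau_k$. By (4), $\lambda_{k+1}=\langle c,x_k\rangle+1/t<\lambda_k$. As $\lambda$ decreases from $\lambda_k$ to $\lambda_{k+1}$, the number $t'=1/(\lambda-\langle c,x_k\rangle)$ increases from $\tau_k$ to $t$. The functional $\bar s=t's_\lambda$ satisfies

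$$\langle\bar s,y_k\rangle=1,\qquad |\bar s-S(y_k)|^*_{y_k}=\|t'c-g\|_*\le R .$$

By the self-concordance of the conjugate barrier, $\bar s=S(y)$ for some $y\in\operatorname{int}K$, and $|\cdot|_y^*\ge\frac12|\cdot|^*_{y_k}$. The length element of the path in the metric $G$ is the norm of the component of $dy$ orthogonal to $y$. It equals

$$\min_{\xi\in\mathbb R}|d\bar s+\xi\bar s|_y^*\ \ge\ \tfrac12\min_{\xi\in\mathbb R}|d\bar s+\xi\bar s|_{y_k}^*\ \ge\ \frac{\|c\|_*\,dt'}{2\sqrt{1+R^2}} .$$

We have $(t-\tau_k)\|c\|_*\ge R-R'$ and $R^2\le\frac18$. The arc between $\lambda_k$ and $\lambda_{k+1}$ therefore has length at least $1/(10\sqrt\nu)$, and different arcs do not overlap.

It remains to locate the path parameter $\hat\tau_k$ belonging to $\lambda_k$. The minimizer of $F+\nu\tau_k\langle s_{\lambda_k},\cdot\rangle$ has first coordinate $\hat\tau_k/\tau_k$. The decrement of this function at $y_k$ is at most $\sqrt\nu R'=0.286$. Hence the minimizer lies within distance $0.286/0.714<\frac12$ of $y_k$ in the local norm of $F$ [9, Section 4.1]. The first coordinate is nonnegative on $K$, and thus on the Dikin ellipsoid. This gives $|\hat\tau_k/\tau_k-1|\le\frac12$, and summing the lengths of the arcs completes the proof. □

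For comparison, the optimally damped affine method of [6] has the progress constant $0.23$, which corresponds to about $4.35\sqrt\nu$ steps per unit of $\log\tau$ for large $\nu$. The full-step method of [14] for general cones has the bound $8(\sqrt\nu+1)$. Like (13), both use one Hessian and one factorization per step. The second estimate of Theorem 0.12 gains more than a constant.

**Corollary 0.13.** *Let $\nu\ge5$ be an integer. Consider the minimization of $x_1+\nu^{-1}(x_2+\dots+x_{\nu-1})$ over the standard simplex in $\mathbb R^\nu$, with the logarithmic barrier, starting from the central point with $\tau=1$. Method (13) reaches the accuracy $\nu^{-2}$ in at most $\lceil10\log(1+2\nu^3)\rceil$ steps. Any feasible primal or dual sequence from this central point whose steps have norm at most $\frac12$ in the local norm of the standard logarithmic barrier needs at least $\sqrt{\nu-2}\,\log_2(\nu/4)$ steps.*

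*Proof.* Let $a=(1,\nu^{-1},\dots,\nu^{-1},0)$ and $c=-a$. The dual slacks are $\lambda+a_i$, and the central path is $x_i=1/(\nu\tau(\lambda+a_i))$. In particular $\lambda\ge1/(\nu\tau)$.

The length element in the metric $G$ is $|d\lambda|$ times the standard deviation of the numbers $1/(\lambda+a_i)$. All but the first and the last of them coincide, so this deviation is at most $\nu^{-1/2}(\frac1\lambda-\frac1{\lambda+1})$. Theorem 0.12 gives $k\le10\log(1+2\nu\tau_k)$, which proves the upper bound.

At $\tau=1$ we have $\lambda=1-\langle a,x\rangle\in[\frac12,1]$, and hence $x_i\ge\frac1{2\nu}$. Primal accuracy $\nu^{-2}$ requires $x_2+\dots+x_{\nu-1}\le\nu^{-1}$, and dual accuracy $\nu^{-2}$ requires $\lambda\le\nu^{-2}$. In both cases the geometric mean of the $\nu-2$ middle coordinates must fall by a factor of at least $\nu/4$. A step of local norm at most $\frac12$ changes the sum of their logarithms by at most $\sqrt{\nu-2}\,\log2$. □

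The lower bound does not apply to methods which leave the Dikin ellipsoid by a line search. Method (13) uses no line search, and each of its long steps is certified in advance by the pair $(f'(x_k),f''(x_k))$.
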